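\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bydef}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

\title{Replanning with Simplified Observation Models in Continuous POMDPs:\\
Tight Guarantees and the Cost of Exact Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a partially observable Markov decision process (POMDP) can save computation by planning with a simplified observation model and keeping the original model for inference.
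Such an agent replans from beliefs that its planner did not foresee, so a guarantee for any one plan need not apply to it.
We ask how far its return can fall below the planned value.
We determine the worst case up to a universal constant, for every pair of models and every horizon $L$, when the filter may also use side information that the planner ignores.
The answer is a reweighted Le Cam deficiency, in which errors in how often a posterior occurs accumulate as $\sqrt L$, while posteriors that the sensor cannot deliver cost order $L$.
Without side information we find the exact coefficient of the linear term for small perturbations, and the order of the loss for each finite sensor.
Exact inference turns out to be costly: if the planner overestimates the precision of a Gaussian sensor by a factor $1+\varepsilon$, the agent can fail within order $1/\varepsilon$ steps, whereas an agent that also filters with the wrong model is safe for order $1/\varepsilon^2$ steps.
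Finally, changing plans only for a gain above a small margin removes this cost, and is optimal up to a universal constant for every pair of models.
\end{abstract}

\section{Introduction}

Online POMDP solvers \citep{Silver10,Sunberg18} query the observation model throughout a search tree, while the filter needs only one update per executed action.
It is therefore attractive to plan with a cheap model $q$ and to filter with the original model $p$.
\citet{LevYehudi24} study this arrangement.
They bound the difference between the values of a fixed history-dependent policy under $p$ and $q$ by an expected sum of local total variation (TV) distances.

The agent that is deployed does not follow that policy.
It executes one action, updates its belief with $p$, and plans again.
The following example shows that this matters.

At each time $t=1,\dots,L$ a fresh fair bit is drawn.
The sensor reports it correctly with probability $3/4$, and the planner takes this probability to be $3/4+\varepsilon$.
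The agent may wait or guess the bit.
A correct guess earns a terminal reward of $\gamma^{t-1}$, where $\gamma=(3+2\varepsilon)/(3+4\varepsilon)$, and any guess leads to an idle state at which $p$ and $q$ agree.
At time $t<L$, guessing is worth $\frac34\gamma^{t-1}$, while the planner values waiting at $(\frac34+\frac\varepsilon2)\gamma^{t-1}$.
So in every session the plan is to guess at the next step, and the TV bound correctly certifies that plan to within $2\varepsilon$.
Yet the agent waits until the end and earns $\frac34\gamma^{L-1}$, which tends to zero.
Had it filtered with the wrong model $q$, it would have guessed at once and earned the optimal $3/4$.

This paper asks which pairs $(p,q)$ allow such a loss, how large it can be, and how to prevent it.

\subsection{Contribution}

We call the planned value minus the expected return the \emph{shortfall}.
Our bounds come from imitating $q$ by randomizing and reweighting the output of $p$.
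The residual error is charged a factor $L$, and the weights are charged a factor $\sqrt L$.
\begin{itemize}
\item For the replanning agent, the weights may not depend on the hidden state.
The resulting bound is tight up to a universal constant for all $p,q,L$, if the filter may see one bit per step that the planner ignores (Theorem~\ref{thm:replan}).
\item For an agent that changes plans only when the gain exceeds a margin, the weights may depend on the hidden state.
No agent has a better worst case, up to a universal constant (Theorem~\ref{thm:best}).
\item Without side information, we find the exact first-order rate of loss (Theorem~\ref{thm:plain}), and the order of the loss for finite and Gaussian sensors (Corollaries~\ref{cor:finite} and~\ref{cor:gauss}).
We also show that the extra bit cannot be removed from Theorem~\ref{thm:replan} (Proposition~\ref{prop:bit}).
\end{itemize}

\subsection{Related Work}

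\paragraph{Simplified Models and Replanning}
Besides the bound of \citet{LevYehudi24}, the closest estimates are those of \citet{Demirci25}, who control the distance between two belief MDPs by the TV distance between their observation kernels.
Summing one-step estimates of this kind bounds the shortfall by a multiple of $L$ times the largest TV distance, and we do not claim that bound as new.
It is also classical that replanning with a less informative model achieves at least the planned value \citep{White80,Bertsekas05}.
Both facts are special cases of Theorem~\ref{thm:local}.
\citet{Kong26} give conditions under which replanning can be skipped without changing the action, and \citet{Cheng26} bound the regret of reusing plans under model mismatch.
There, plans are reused to save computation; here, reuse improves the worst-case return.
Our margin is an instance of hysteresis switching \citep{Morse92}.

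\paragraph{Comparison of Experiments and Horizon Dependence}
For one decision, the worst-case loss from exchanging two sensors is their deficiency \citep{Blackwell53,LeCam64,Torgersen91}, and our duality lemma adapts the minimax proof of that fact.
Square-root accumulation along a fixed policy is familiar from variance and Hellinger arguments \citep{Azar13,Foster24}.
\citet{Avital26} recently determined the TV distance between product measures up to universal constants; see also \citet{Smirnov26} for Bernoulli products.
For identical factors, their formula also splits into a linear and a square-root term.
It compares two given distributions.
Theorem~\ref{thm:best} is a counterpart for deficiency, whose lower bound must hold against every adaptive use of the sensor.

\paragraph{Time-Inconsistent Agents}
The example above is a form of procrastination \citep{Akerlof91,Kleinberg14}, caused here by a wrong forecast of future beliefs.
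\citet{Bohren23} separate such forecast errors from updating errors.
\citet{vonBeringe24} exploit, in a single decision, an agent whose mistaken posterior lies outside the convex hull of the Bayesian ones.
The lower bound in Theorem~\ref{thm:plain} uses the same separation idea for the opposite purpose: our agent updates correctly, and loses by waiting for bets that it never accepts.

\section{Preliminaries}

Let $\X$ and $\Z$ be standard Borel spaces.
The original and simplified observation models are kernels $x\mapsto p_x$ and $x\mapsto q_x$ from $\X$ to $\Z$, with jointly measurable densities $p(z\mid x)$ and $q(z\mid x)$ with respect to a $\sigma$-finite measure.

A \emph{task} of horizon $L$ is a POMDP that uses this sensor.
It has a standard Borel state space $\mathcal S$, a measurable map $x\colon\mathcal S\to\X$ giving the part of the state that is sensed, an initial belief $b_0$, finite action sets, and transition kernels $P_t(\dif s'\mid s,a)$.
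Actions are taken at times $0,\dots,L$.
Before acting at time $t\ge1$, the agent receives $z_t\sim p_{x_t}$, where $x_t\bydef x(s_t)$.
It may also receive a \emph{side observation} from a finite set, drawn given $s_t$ independently of $z_t$.
This represents a second sensor that the planner leaves out.
A task without side observations is \emph{plain}.
The belief $b_t$ is the exact posterior of $s_t$.

The only reward is terminal, $r(s_L,a_L)\in[0,1]$.
Additive or discounted rewards can be accumulated in the state, which does not change the optimal actions.
Our upper bounds then apply after multiplication by the range of the total return.

A \emph{plan} at time $t$ specifies $a_t$, and all later actions as functions of the later readings in $\Z$.
Its $\alpha$-function $\alpha(s)\in[0,1]$ is its expected reward from $s_t=s$ when readings are drawn from $q$ \citep{Smallwood73}.
If the plan starts with $a$, and $\alpha_y$ belongs to its continuation after the reading $y$, then
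\begin{equation}\label{eq:bellman}
\alpha(s)=\int P_t(\dif s'\mid s,a)\int q_{x(s')}(\dif y)\,\alpha_y(s').
\end{equation}
The planned value is $V^q_t(b)\bydef\max_\alpha b(\alpha)$, where $b(\alpha)=\int\alpha\dif b$.
As the action sets are finite, optimal plans exist and can be chosen measurably.
We write $V^q\bydef V^q_0(b_0)$, and $V^p$ for the optimal value of a plain task under $p$.

For a finite signed measure $e=e^+-e^-$ on $\Z$ and $v\in[0,1]$, let
\begin{gather*}
\|e\|\bydef\max\{e^+(\Z),e^-(\Z)\},\qquad \|e\|_1\bydef e^+(\Z)+e^-(\Z),\\
\ell_v(e)\bydef\sup_{0\le f\le1}e(f-v)=(1-v)\,e^+(\Z)+v\,e^-(\Z)\le\|e\|.
\end{gather*}
The Le Cam deficiency is $\delta\bydef\inf_K\sup_x\|q_x-p_xK\|$, where $K$ ranges over Markov kernels on $\Z$.
We write $\asymp$ for equality up to universal constant factors.

\section{Methodology}

\subsection{Problem Formulation}

We assume exact planning and exact filtering, so that the simplified model is the only source of error.
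We compare two agents.
\begin{enumerate}[label=\roman*.]
\item The \emph{replanning agent} executes, at each time $t$, the first action of a plan attaining $V^q_t(b_t)$.
\item The \emph{margin agent} has a Markov kernel $K$ and a margin $\theta\in(0,\infty]$.
It starts with an optimal plan for $b_0$.
At time $t\ge1$ it feeds its plan a reading $y_t\sim K(\cdot\mid z_t)$, obtaining a continuation with $\alpha$-function $\bar\alpha_t$.
If $V^q_t(b_t)>b_t(\bar\alpha_t)+\theta$, it switches to an optimal plan for $b_t$, and otherwise it keeps the continuation.
It then executes the first action of the plan it holds.
\end{enumerate}
The margin agent always holds a plan that is $\theta$-optimal under $q$ for the exact belief.
When $K$ is the identity and $\theta=\infty$, it is the agent that both plans and filters with $q$.

Let $J$ denote an agent's expected reward, so that its shortfall is $V^q-J$.
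For the replanning agent, let $S_L$ be the supremum of the shortfall over all tasks of horizon $L$, and let $S_L^\circ\le S_L$ be the supremum over plain tasks.
All our bounds hold for every rule of breaking ties between optimal plans.

\subsection{Local Bound by Reweighted Simulation}

A \emph{simulator} is a pair $(K,w)$ of a Markov kernel $K$ on $\Z$ and a measurable weight $w(x,z,y)\ge0$.
Let $\E_x$ denote expectation over $z\sim p_x$ and $y\sim K(\cdot\mid z)$, and define
\begin{equation*}
\tilde q_x(\cdot)\bydef\E_x[w\,\ind_{y\in\cdot}],\qquad
\Delta(x)\bydef\|q_x-\tilde q_x\|,\qquad
\chi(x)\bydef\E_x[(w-1)^2].
\end{equation*}
We require $\chi(x)<\infty$, but $\tilde q_x$ need not have mass one.
The simulator is \emph{blind} if $w$ does not depend on $x$.
A blind weight changes how often a reading occurs and leaves its posterior unchanged.
The weights appear only in the analysis, and neither agent uses them.

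Both agents are analyzed through the following lemma.
All proofs are in the appendix.

\begin{lemma}\label{lem:accum}
Let $X_0,\dots,X_L\in[0,1]$ be adapted to a filtration $(\Hs_t)$.
Let $\bar X_t\in[0,1]$, $W_t$ and $c_t\ge0$ be random variables such that $A\bydef\E\sum_tc_t$ and $B\bydef\E\sum_t(W_t-1)^2$ are finite, and
\[
\E[W_t(\bar X_t-X_{t-1})+c_t\mid\Hs_{t-1}]\ge0,\qquad t=1,\dots,L.
\]
Suppose that $X_t=\bar X_t$ outside an event $E_t$, and let $N\bydef\sum_t\Prob(E_t)$.
If $N=0$, then $\E[X_0-X_L]\le A+2\sqrt B$.
If $\E\sum_t(X_t-\bar X_t)\ge\theta N$ for some $\theta>0$, then $\E[X_0-X_L]\le A+2\sqrt B+B/(4\theta)$.
\end{lemma}

\begin{theorem}\label{thm:local}
Fix a task and a simulator $(K,w)$.
Let $A=\E\sum_{t=1}^L\Delta(x_t)$ and $B=\E\sum_{t=1}^L\chi(x_t)$, with expectations over the trajectory that the agent executes.
\begin{enumerate}[label=(\alph*)]
\item If the simulator is blind, the replanning agent satisfies $V^q-J\le A+2\sqrt B$.
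\item For any simulator, the margin agent with kernel $K$ satisfies $V^q-J\le A+2\sqrt B+B/(4\theta)$.
\end{enumerate}
\end{theorem}

The expectations cannot be taken over the planned trajectory instead, as the example in the introduction shows.
For a guarantee that is available before execution, we define the cost of a simulator as
\[
C_L(K,w)\bydef L\sup_x\Delta(x)+2\sqrt{L\sup_x\chi(x)},
\]
and optimize it over the two classes:
\begin{equation*}
\Gamma_L(p,q)\bydef\min\Big\{1,\inf_{(K,w)\text{ blind}}C_L(K,w)\Big\},\qquad
\Lambda_L(p,q)\bydef\min\Big\{1,\inf_{(K,w)}C_L(K,w)\Big\}.
\end{equation*}
Both involve only one use of the sensor, and neither depends on the task.
Taking $w=1$ gives the last inequality below, and $\|q_x-p_xK\|\le\Delta(x)+\sqrt{\chi(x)}$ gives the first:
\begin{equation}\label{eq:sandwich}
\min\{1,\sqrt L\,\delta\}\le\Lambda_L\le\Gamma_L\le L\delta.
\end{equation}

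\section{Tightness Guarantees}

Our lower bounds repeat a one-step decision problem.
A \emph{gamble} consists of a finitely supported prior $\mu$ on $\X$, a finite menu $\B$, and payoffs $f(x,\beta)$ for $\beta\in\B$.
With $x\sim\mu$ and $z\sim p_x$, its value to the planner and its value after the actual reading are
\[
U\bydef\int\max_{\beta\in\B}\sum_x\mu(x)q(y\mid x)f(x,\beta)\dif y,
\qquad
F\bydef\max_{\beta\in\B}\E[f(x,\beta)\mid z].
\]
Call a nonnegative kernel $H$ on $\Z$ \emph{bounded} if its mass $w_H(z)\bydef H(\Z\mid z)$ is bounded.
Writing $H=w_HK$ makes it a blind simulator with $\tilde q_x=p_xH$.
The \emph{overconfidence} of $q$ at level $v\in[0,1]$ is
\[
\phi(v)\bydef\inf_{H\text{ bounded}}\ \sup_x\ \ell_v(q_x-p_xH).
\]
This is the error that remains when blind weights are free of charge.
Taking $H=0$ shows that $\phi(v)\le1-v$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}[label=(\alph*)]
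\item If $\lambda=\Gamma_L/16>0$, some gamble with $|f|\le1$ satisfies $U-\E[F+\lambda F^2]\ge3\lambda/L$.
\item If $\lambda=\Lambda_L/16>0$, some gamble with $|f|\le1$ satisfies $U-\E[f(x,\beta)+\lambda f(x,\beta)^2]\ge3\lambda/L$ for every randomized rule that selects $\beta$ from $z$.
\item For $v\in(0,1]$ and $\eta\in(0,1)$, some gamble with $0\le f\le1$ satisfies $U\ge v+\phi(v)-\eta$ and $\Prob(F\ge v)\le\eta$.
\end{enumerate}
\end{lemma}

\subsection{Bounds for Every Pair of Models}

The next theorem is our main result.

\begin{theorem}[Shortfall of Replanning]\label{thm:replan}
For all $p$, $q$ and $L\ge1$,
\[
\Gamma_L(p,q)/1280\le S_L\le\Gamma_L(p,q).
\]
The lower bound uses a task with finitely many states and a binary side observation.
\end{theorem}

Thus, among guarantees that depend only on $(p,q,L)$ and remain valid when the filter receives extra information, $\Gamma_L$ is the best up to a constant.
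Allowing the weights to depend on the state gives the part of the shortfall that no agent can avoid.

\begin{theorem}[Unavoidable Shortfall]\label{thm:best}
For all $p$, $q$ and $L\ge1$,
\[
\Lambda_L(p,q)/480\le\sup_{\text{plain tasks}}(V^q-V^p)\le\Lambda_L(p,q).
\]
Moreover, for a simulator $(K,w)$ of cost $C$, the margin agent with kernel $K$ and any positive $\theta\ge C/16$ has shortfall at most $2C$ on every task.
\end{theorem}

Since $J\le V^p$ on plain tasks, every agent has worst-case shortfall at least $\Lambda_L/480$, even one that plans with $p$.
The margin agent matches this up to a constant once its kernel is chosen well.
The same quantities control the loss relative to the true optimum.

\begin{corollary}\label{cor:regret}
Let $R$ be the supremum of an agent's regret $V^p-J$ over plain tasks of horizon $L$.
Every agent whose first action is optimal under $q$ has
$R\ge\max\{\Lambda_L(p,q),\Lambda_L(q,p)\}/480$.
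The margin agent of Theorem~\ref{thm:best} has $R\le2C+\Lambda_L(q,p)$.
The replanning agent has $R\asymp S_L^\circ+\Lambda_L(q,p)$.
\end{corollary}

\subsection{Tasks Without Side Observations}

For plain tasks, overconfidence determines whether a small modeling error accumulates linearly, and at what rate.

\begin{theorem}\label{thm:plain}
\begin{enumerate}[label=(\alph*)]
\item For all $p$, $q$, $L$ and $v\in(0,1)$,
\[
S_L^\circ\ge(1-v)\big(1-e^{-L\phi(v)/(1-v)}\big).
\]
\item Let $q^\varepsilon$ be models with $\sup_x\|q^\varepsilon_x-p_x-\varepsilon h_x\|=o(\varepsilon)$ as $\varepsilon\downarrow0$, for signed measures $h_x$ with $\sup_x\|h_x\|<\infty$.
Let $\phi_\varepsilon$ be their overconfidence.
Then $\psi(v)\bydef\lim_{\varepsilon\downarrow0}\phi_\varepsilon(v)/\varepsilon$ exists.
Put $\rho\bydef\sup_{0<v<1}\psi(v)$.
If $L\to\infty$ and $L\varepsilon\to0$, then
\[
S_L^\circ=(\rho+o(1))\,L\varepsilon\qquad\text{and}\qquad S_L=(\rho+o(1))\,L\varepsilon.
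\]
If $\varepsilon\downarrow0$ and $L\varepsilon\to\tau\in(0,\infty)$, all limit points of $S_L^\circ$ and $S_L$ lie in $[\frac12(1-e^{-\tau\rho}),\,\tau\rho]$.
\end{enumerate}
\end{theorem}

\section{Examples}

\subsection{Finite Sensors}

For finite $\X$ and $\Z$, let $\mathcal C\subset\mathbb R^{\X}$ be the convex cone generated by the likelihood vectors $p(z\mid\cdot)$, and let
\[
d\bydef\sum_{y\in\Z}\ \min_{u\in\mathcal C}\|q(y\mid\cdot)-u\|_1 .
\]
Under a prior with full support, $d=0$ means that each posterior of $q$ is a mixture of posteriors of $p$.

\begin{corollary}\label{cor:finite}
Let $\X$ and $\Z$ be finite.
For all $q$ and $L$, both $S_L^\circ$ and $S_L$ equal $\min\{1,\,Ld+\sqrt L\,\delta\}$ up to factors that depend only on $p$.
\end{corollary}

The next example shows that $S_L^\circ$ and $S_L$ are not comparable uniformly in $p$.
The sensor reports a noisy sign $\sigma$ and a quality flag $j$, and the planner expects the good flag slightly too often.

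\begin{proposition}\label{prop:bit}
Let $L\ge16$ and $\kappa=L^{-1/2}$. For $x,\sigma,j\in\{-1,1\}$ let
\[
p(\sigma,j\mid x)=\tfrac14\big(1+\sigma x(\tfrac12+j\kappa)\big),\qquad q(\sigma,j\mid x)=(1+j\kappa)\,p(\sigma,j\mid x).
\]
Then $S_L^\circ\le5/\sqrt L$, while $\Gamma_L\ge1/2$ and hence $S_L\ge1/2560$.
\end{proposition}

\subsection{Gaussian Sensors}

\begin{corollary}\label{cor:gauss}
Let $\{-1,1\}\subseteq\X\subseteq\mathbb R$, $p_x=\mathcal N(x,1)$ and $q_x=\mathcal N(x,(1+\varepsilon)^{-1})$, with $|\varepsilon|\le1/2$.
If $\varepsilon\le0$, then $S_L=0$.
If $\varepsilon>0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The agent that plans and filters with $q$ has shortfall at most $\varepsilon\sqrt{2L}$ on every task, and regret at most $4\varepsilon\sqrt L$ on every plain task.
\item If $\X=\{-1,1\}$, then $S_L^\circ\asymp S_L\asymp\min\{1,\varepsilon\sqrt L\}$.
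\item If $0\in\X$, then $S_L^\circ\asymp S_L\asymp\min\{1,\varepsilon L\}$.
\end{enumerate}
\end{corollary}

By (c) and Corollary~\ref{cor:regret}, at horizon $L=\lceil1/\varepsilon\rceil$ there is a plain task on which the exact filter leads to constant regret.
By (a), the wrong filter has regret $O(\sqrt\varepsilon)$ on every plain task of that horizon.

The pair $(p_x,q_x)$ is the same up to translation at every state in (b) and (c).
Hence no bound that uses only a local TV, Hellinger or KL discrepancy can be tight in both cases.
The difference is that $p(z\mid{-1})\,p(z\mid1)/p(z\mid0)^2=e^{-1}$ for every $z$, whereas this ratio is $e^{-1-\varepsilon}$ under $q$.
The planner thus expects stronger evidence for the middle state than any reading provides.

\section{Conclusion}

We characterized the worst-case gap between what a simplified planner promises and what an exactly filtering, replanning agent earns.
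It differs from the unavoidable gap in one respect, namely whether the simulator's weights may depend on the hidden state.
This difference can shorten the safe horizon from $1/\varepsilon^2$ to $1/\varepsilon$, and a switching margin removes it.

Our lower bounds are worst cases over tasks whose unsensed state grows with the horizon, and particular tasks may behave much better.
We have not included the sampling error of particle filters or tree search.
For plain tasks, a formula for $S_L^\circ$ with universal constants remains open, and Proposition~\ref{prop:bit} shows that it must differ from $\Gamma_L$.

\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:accum}}

\begin{proof}
We may assume $A+2\sqrt B<1$, as otherwise there is nothing to prove.
Let $\xi_t=\bar X_t-X_{t-1}$, and define
\[
D=\E\sum_t\max\{0,-\E[\xi_t\mid\Hs_{t-1}]\},\qquad Q=\E\sum_t\xi_t^2 .
\]
The hypothesis gives $-\E[\xi_t\mid\Hs_{t-1}]\le\E[c_t+|W_t-1|\,|\xi_t|\mid\Hs_{t-1}]$.
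By Cauchy--Schwarz, $D\le A+\sqrt{BQ}$.
Next,
\[
\xi_t^2=\bar X_t^2-X_{t-1}^2-2X_{t-1}\xi_t\le X_t^2-X_{t-1}^2+\ind_{E_t}-2X_{t-1}\xi_t ,
\]
and summing gives $Q\le1+N+2D$.
Solving the resulting quadratic inequality for $D-A$ yields
\[
D\le A+B+\sqrt{B(1+2A+B+N)} .
\]
Since $A<1-2\sqrt B$, we have $1+2A+B\le(2-\sqrt B)^2$, and therefore $D\le A+2\sqrt B+\sqrt{BN}$.
Finally, $\E[X_0-X_L]\le D-\E\sum_t(X_t-\bar X_t)$.
This proves the case $N=0$.
The other case follows from $\sqrt{BN}-\theta N\le B/(4\theta)$.
\end{proof}

\subsection{Theorem \ref{thm:local}}

\begin{proof}
Assume $B<\infty$, and write $e_x=q_x-\tilde q_x$.

\emph{(a)} Let $\Hs_t$ be the observed history, including $a_t$, and let $X_t=\bar X_t=V^q_t(b_t)$.
Then $X_0=V^q$ and $\E X_L=J$.
For the analysis only, draw $y_t\sim K(\cdot\mid z_t)$ and put $W_t=w(z_t,y_t)$.

Condition on $\Hs_{t-1}$ and let $v=X_{t-1}$.
Let $\alpha_y$ belong to the continuations of an optimal plan that starts with $a_{t-1}$.
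By \eqref{eq:bellman},
\begin{equation}\label{eq:fair}
\E\Big[\int q_{x_t}(\dif y)\,(\alpha_y(s_t)-v)\Bigm|\Hs_{t-1}\Big]=0 .
\end{equation}
Each continuation is an available plan at time $t$, so $X_t\ge b_t(\alpha_{y_t})=\E[\alpha_{y_t}(s_t)\mid\Hs_t,y_t]$.
Because the simulator is blind, $W_t$ is a nonnegative function of $(\Hs_t,y_t)$.
Hence
\begin{align}
\E[W_t(X_t-v)\mid\Hs_{t-1}]
&\ge\E[W_t(\alpha_{y_t}(s_t)-v)\mid\Hs_{t-1}]\nonumber\\
&=\E\Big[\int\tilde q_{x_t}(\dif y)\,(\alpha_y(s_t)-v)\Bigm|\Hs_{t-1}\Big]
\ge-\E[\ell_v(e_{x_t})\mid\Hs_{t-1}],\label{eq:onestep}
\end{align}
where the last step subtracts \eqref{eq:fair}.
Lemma~\ref{lem:accum} applies with $c_t=\Delta(x_t)$ and $N=0$.

\emph{(b)} Now let $\Hs_t$ also contain $s_0,\dots,s_t$ and $y_1,\dots,y_t$.
Let $\alpha_t$ belong to the plan held after the switching decision at time $t$.
Put $X_t=\alpha_t(s_t)$, $\bar X_t=\bar\alpha_t(s_t)$ and $W_t=w(x_t,z_t,y_t)$, so that $\E X_0=V^q$ and $\E X_L=J$.
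Equation \eqref{eq:fair} holds with $v=X_{t-1}$ for the continuations of the plan held at time $t-1$, and $\bar X_t=\alpha_{y_t}(s_t)$.
The second line of \eqref{eq:onestep} does not use blindness, so it gives the first hypothesis of Lemma~\ref{lem:accum} with $c_t=\Delta(x_t)$.

Let $E_t$ be the event of a switch at time $t$.
Given the observed history and $y_1,\dots,y_t$, the state $s_t$ has law $b_t$.
The conditional mean of $X_t-\bar X_t$ is therefore $b_t(\alpha_t)-b_t(\bar\alpha_t)$, which exceeds $\theta$ on $E_t$.
Lemma~\ref{lem:accum} completes the proof, with $N=0$ when $\theta=\infty$.
\end{proof}

\subsection{Lemma \ref{lem:dual}}

\begin{proof}
We use the minimax theorem of \citet{Fan53}: if $G$ is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set, then $\min\sup G=\sup\min G$.

Give $\Z$ a compact metric topology with the same Borel sets, and take the reference measure to be a probability $\nu$.
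Identify a kernel $H$ with the measure $\nu(\dif z)H(\dif y\mid z)$ on $\Z^2$.
The kernels with $w_H\le M$ form a weakly compact convex set $\mathcal K_M$, and the Markov kernels form a closed convex subset of $\mathcal K_1$.
For $g\in L^1(\nu)$ and continuous $f$, the map $H\mapsto\iint g(z)f(y)\,\nu(\dif z)H(\dif y\mid z)$ is continuous on $\mathcal K_M$, since $g$ is an $L^1$ limit of continuous functions.
Thus $H\mapsto p_xHf$ is continuous.
Also $p_x(w_H-1)^2=\sup_gp_x[2g(w_H-1)-g^2]$, over bounded $g$, is convex and lower semicontinuous in $H$.

For finitely supported $\mu$ and continuous functions $f_x$ on $\Z$, define
\begin{align*}
G_a&=\textstyle\sum_x\mu(x)\big[q_xf_x-p_xHf_x+\frac1{4\lambda}p_x(w_H-1)^2\big],&&H\in\mathcal K_2,\quad|f_x|\le1,\\
G_b&=\textstyle\sum_x\mu(x)\big[q_xf_x-p_xH(f_x+\lambda f_x^2)\big],&&H\text{ Markov},\quad|f_x|\le1,\\
G_c&=\textstyle\sum_x\mu(x)\big[q_xf_x-v-p_xH(f_x-v)\big],&&H\in\mathcal K_M,\quad0\le f_x\le1.
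\end{align*}
Each is concave in the variables $(\mu(x),\mu(x)f_x)_x$, which range over a convex set.
For $G_b$ this uses the convexity of $(m,u)\mapsto u^2/m$.

Suppose that $\min_H\sup_{\mu,f}G>c$ for one of these functions and a number $c$.
By the minimax theorem, some $(\mu,f)$ has $\min_HG>c$.
Take as menu a finite net $\B\subset\Z$, with payoffs $f(x,\beta)=f_x(\beta)$.
By uniform continuity, $U\ge\sum_x\mu(x)q_xf_x-o(1)$ as the mesh tends to zero.
We thus obtain a gamble such that
\begin{equation}\label{eq:separate}
G>c\ \text{ for every admissible $H$, with $U$ in place of }\textstyle\sum_x\mu(x)q_xf_x .
\end{equation}
Below, $\beta(z)$ is a choice attaining $F=F(z)$, and $\delta_{\beta(z)}$ is the point mass at it.

\emph{(a)} Every blind simulator has cost at least $16\lambda$.
So it has $L\sup\Delta\ge8\lambda$ or $L\sup\chi\ge16\lambda^2$, and in either case
\begin{equation}\label{eq:penal}
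\sup_x\Big[\|q_x-\tilde q_x\|_1+\frac{\chi(x)}{4\lambda}\Big]\ge\frac{4\lambda}L .
\end{equation}
For the simulator given by $H$, the left side is $\sup_{\mu,f}G_a$.
Hence \eqref{eq:separate} holds with $c=3\lambda/L$.
At $H(\cdot\mid z)=(1+2\lambda F(z))\,\delta_{\beta(z)}$ it reads $U-\E[(1+2\lambda F)F]+\lambda\E F^2>3\lambda/L$, as required.

\emph{(b)} Now \eqref{eq:penal} holds for all simulators.
Fix a Markov kernel $H$.
Let $m_x=p_xH$, and let $q_x=g_xm_x+q_x^\perp$ be a jointly measurable Lebesgue decomposition.
Let $f^*_x=1$ on an $m_x$-null set carrying $q_x^\perp$.
Elsewhere let $f_x^*$ be $(g_x-1)/(2\lambda)$ clipped to $[-1,1]$.
Consider the simulator with kernel $H$ and weight $w=1+2\lambda f^*_x(y)$.
The measure $q_x-\tilde q_x$ vanishes where $|f_x^*|<1$, and has the sign of $f_x^*$ elsewhere.
Therefore
\[
\|q_x-\tilde q_x\|_1+\frac{\chi(x)}{4\lambda}=(q_x-\tilde q_x)f^*_x+\lambda m_x(f_x^*)^2=q_xf^*_x-m_x\big(f_x^*+\lambda(f^*_x)^2\big).
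\]
Approximating $f_x^*$ in $L^1(q_x+m_x)$ by continuous functions bounded by one gives $\sup_{\mu,f}G_b\ge4\lambda/L$.
The claim is \eqref{eq:separate} with $c=3\lambda/L$, for Markov kernels concentrated on $\B$.

\emph{(c)} Here $\sup_{\mu,f}G_c=\sup_x\ell_v(q_x-p_xH)\ge\phi(v)$.
Use \eqref{eq:separate} with $c=\phi(v)-\eta/2$ and $H(\cdot\mid z)=M\ind_{F(z)>v}\,\delta_{\beta(z)}$ to get
\[
U-v-M\,\E(F-v)^+>\phi(v)-\eta/2 .
\]
Thus $U\ge v+\phi(v)-\eta/2$ and $\E(F-v)^+\le2/M$.
Multiply all payoffs by $1-\eta/2$, which lowers $U$ by at most $\eta/2$.
The new $F$ is at least $v$ only if the old one is at least $v+v\eta/2$.
This has probability at most $4/(Mv\eta)$, which is at most $\eta$ for $M=4/(v\eta^2)$.
\end{proof}

\subsection{Theorem \ref{thm:replan}}

The following lemma lets us accumulate losses while keeping the reward bounded.

\begin{lemma}\label{lem:drift}
Let $0<\lambda\le1/2$, let $U$ be a constant, and let $Y_1,\dots,Y_n$ be bounded and adapted to $(\Hs_i)$.
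Let $T_i=\sum_{k\le i}(Y_k-U)$, and let $\tau$ be the first $i$ with $|T_i|\ge1$ or $i=n$.
If $U-\E[Y_i+\lambda Y_i^2\mid\Hs_{i-1}]\ge\lambda/n$ on $\{i\le\tau\}$ for each $i$, then $\E T_\tau\le-\lambda/5$.
\end{lemma}

\begin{proof}
Let $D_i=\sum_{k\le i}(U-\E[Y_k\mid\Hs_{k-1}])$, so that $M_i=T_i+D_i$ is a martingale.
Put $m=\E D_\tau=-\E T_\tau$.
The hypothesis gives $D_\tau\ge\tau\lambda/n$ and $\E M_\tau^2\le m/\lambda$.
If $D_\tau<\lambda$, then $\tau<n$, so $|T_\tau|\ge1$ and $|M_\tau|\ge1/2$.
By Markov's inequality,
\[
1\le\Prob(D_\tau\ge\lambda)+\Prob(|M_\tau|\ge1/2)\le m/\lambda+4m/\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:replan}]
The upper bound follows from Theorem~\ref{thm:local}(a).
For the lower bound, assume $\lambda=\Gamma_L/16>0$ and take the gamble of Lemma~\ref{lem:dual}(a).
We build a task in which the agent repeatedly sells its bet at the posterior value, and buys a new one at the planner's value.

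\paragraph{Eliciting the posterior value}
We add a small quadratic scoring rule.
Fix $0<\kappa<1/6$ and a finite $\kappa$-net of $[-1,1]$.
The new menu consists of pairs $(\beta,c)$ with $c$ in the net, and the payoff is
\[
f'(x,\beta,c)=f(x,\beta)-\kappa\,(f(x,\beta)-c)^2 .
\]
Its values satisfy $U-4\kappa\le U'\le U$ and $F-4\kappa\le F'\le F$.
If $(\beta,c)$ is optimal after $z$, then $c$ is a net point nearest to $\E[f(x,\beta)\mid z]$, and this mean lies in $[F',F]$.
Hence $Y\bydef c+2\kappa$ satisfies
\begin{equation}\label{eq:report}
Y>F',\qquad|Y-F|\le3\kappa .
\end{equation}

\paragraph{The task}
There are at most $n=\lceil L/2\rceil$ rounds, and the state holds an account with $T_0=0$.
Round $i$ has two steps.
\begin{enumerate}
\item At time $2i-1$ a fresh $x\sim\mu$ is sensed, and the agent chooses $(\beta,c)$.
Let $Y_i=c+2\kappa$ and $T_i=T_{i-1}+Y_i-U'$.
\item At time $2i$ the sensor sees a fixed point of $\X$.
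A fresh fair bit is added to the state and shown as the side observation.
The agent either \emph{keeps} its bet or \emph{names} the bit.
Keeping ends the game with score $T_{i-1}+f'(x,\beta,c)-U'$.
Naming the wrong bit ends it with reward $0$.
Naming the right bit ends it with score $T_i$ if $|T_i|\ge1$ or $i=n$, and otherwise starts round $i+1$.
\end{enumerate}
If $L$ is odd, the bet of round $n$ is kept automatically.
Side observations at odd times are constant.
A finished game stays in an absorbing state, and a score $u$ is paid as the terminal reward $\frac34+\frac u{16}$.
Every score has $|u|<3+6\kappa<4$, so its reward lies in $(\frac12,1)$.
The task has finitely many states.

\paragraph{The agent's behavior}
The planner ignores future side observations.
It therefore values naming a future bit at no more than $\frac12$, and always plans to keep the next bet.
Consequently, at time $2i-1$ the agent picks an optimal $(\beta,c)$ for the modified gamble.
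The planned value of entering round $i+1$ is $\frac34+\frac{T_i}{16}$, and in particular $V^q=\frac34$.

At time $2i$ the belief contains the bit.
Naming it has planned value $\frac34+\frac{T_i}{16}$, whether or not the game continues.
Keeping has value $\frac34+\frac1{16}(T_{i-1}+F'-U')$, which is strictly smaller by \eqref{eq:report}.
So the agent always names the right bit.
With $\tau$ as in Lemma~\ref{lem:drift}, we get $J\le\frac34+\frac1{16}\E T_\tau$, since an automatically kept bet only lowers $J$.

\paragraph{The loss}
By Lemma~\ref{lem:dual}(a) and \eqref{eq:report}, given the earlier rounds, $U'-\E[Y_i+\lambda Y_i^2]\ge3\lambda/L-O(\kappa)$.
For small $\kappa$ this is at least $2\lambda/L\ge\lambda/n$.
Lemma~\ref{lem:drift} gives $V^q-J\ge\lambda/80=\Gamma_L/1280$.
\end{proof}

\subsection{Theorem \ref{thm:best}}

\begin{proof}
On a plain task $V^p\ge J$ for every agent, so Theorem~\ref{thm:local}(b) with $\theta=\infty$ gives $V^q-V^p\le\Lambda_L$.
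A simulator of cost $C$ has $A+2\sqrt B\le C$ and $B\le C^2/4$.
For $\theta\ge C/16$ the same theorem bounds the shortfall by $2C$.

For the lower bound, assume $\lambda=\Lambda_L/16>0$ and take the gamble of Lemma~\ref{lem:dual}(b).
At each time $i=1,\dots,L$ a fresh $x_i\sim\mu$ is sensed, and the agent chooses $\beta_i$.
Let $Y_i=f(x_i,\beta_i)$, and define $T_i$ and $\tau$ as in Lemma~\ref{lem:drift} with $n=L$.
The unsensed part of the state stores the account, frozen at time $\tau$.
As $|T_\tau|<3$, the reward $\frac12+\frac16T_\tau$ lies in $[0,1]$.

Under $q$, playing each gamble optimally makes $T_i$ a martingale, so $V^q\ge\frac12$.
Under $p$, fix any policy and condition on all states and readings before time $i$.
Then $\beta_i$ is a rule applied to the fresh reading $z_i$, so Lemma~\ref{lem:dual}(b) verifies the hypothesis of Lemma~\ref{lem:drift}.
Hence $V^p\le\frac12-\lambda/30=\frac12-\Lambda_L/480$.
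\end{proof}

\subsection{Corollary \ref{cor:regret}}

\begin{proof}
The upper bounds follow from $V^p-J=(V^p-V^q)+(V^q-J)$ and Theorem~\ref{thm:best}, applied to the first term with $p$ and $q$ exchanged.
For the lower bounds, add to a plain task an initial action with a sure reward $u$.
Below, $V^p$, $V^q$ and $J$ refer to the task before this addition, and $\eta>0$ is small.

If $V^q<V^p$, take $u=V^q+\eta$.
The agent takes the sure reward, and its regret is at least $V^p-V^q-\eta$.
If $V^q>0$, we may instead take $u=V^q-\eta$.
The agent declines, and its regret is at least $V^q-V^p-\eta$.
The replanning agent then behaves as in the original task, so its regret is at least $V^q-J-\eta$.
Let $\eta\downarrow0$, take suprema, and apply Theorem~\ref{thm:best}.
\end{proof}

\subsection{Theorem \ref{thm:plain}}

\begin{proof}
\emph{(a)} Fix $\eta\in(0,1)$.
We define levels $u_t\in[v,1]$ backwards from $u_L=v$.
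Given $u_t$, let gamble $t$ be that of Lemma~\ref{lem:dual}(c) at level $u_t$.
Let $u_{t-1}$ be its value to the planner when the sure payoff $u_t$ is added to its menu.
Then $u_t\le u_{t-1}\le1$ and $u_{t-1}\ge u_t+\phi(u_t)-\eta$.

The task is a stopping problem.
At time $t\ge1$ a fresh state is drawn from the prior of gamble $t$ and sensed.
The agent may accept an item of the menu, whose payoff becomes the terminal reward, or it may wait.
Waiting at time $L$ pays $v$.
By backward induction, the planned value of waiting at time $t$ is $u_t$, and $V^q=u_0$.
The agent accepts at time $t$ only if $F\ge u_t$, which has probability at most $\eta$.
Thus $J\le v+L\eta$.

For $u\ge v$ we have $\ell_u\ge\frac{1-u}{1-v}\ell_v$.
So $\phi(u)\ge(1-u)k$, where $k=\phi(v)/(1-v)\le1$.
This gives $1-u_{t-1}\le(1-k)(1-u_t)+\eta$, and hence
\[
V^q-J\ge(1-v)\big(1-(1-k)^L\big)-2L\eta .
\]
Let $\eta\downarrow0$ and use $1-k\le e^{-k}$.

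\emph{(b)} For $c>0$ let $\psi_c(v)=\inf_H\sup_x\ell_v(h_x+cp_x-p_xH)$, over bounded kernels.
Adding a multiple of the identity kernel $I$ to $H$ shows that $\psi_c$ is nonincreasing in $c$.
Since $\ell_v$ is sublinear and at most $\|\cdot\|$, we have $\phi_\varepsilon(v)/\varepsilon=\psi_{1/\varepsilon}(v)+o(1)$.
So the limit $\psi=\inf_c\psi_c$ exists on $[0,1]$, and is at most $\sup_x\|h_x\|$.
From $\ell_v\ge(1-v)\ell_0$ and $\ell_v\ge v\ell_1$ we get $\psi(0),\psi(1)\le\rho$.
From $\ell_{1/2}\ge\ell_v/2$ we get $\psi(1/2)\ge\rho/2$.
Both lower bounds now follow from (a), using $v$ with $\psi(v)$ close to $\rho$ for the first, and $v=1/2$ for the second.

For the upper bounds, fix $\eta>0$.
Each $v\in[0,1]$ has a pair $(c,H)$ with $\sup_x\ell_v(h_x+cp_x-p_xH)<\rho+\eta$.
For a fixed pair the left side is Lipschitz in $v$, so finitely many pairs serve all of $[0,1]$.
For small $\varepsilon$, each of them gives a blind simulator $H_\varepsilon=(1-c\varepsilon)I+\varepsilon H$, with
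\[
q^\varepsilon_x-p_xH_\varepsilon=\varepsilon(h_x+cp_x-p_xH)+o(\varepsilon),\qquad|w_{H_\varepsilon}-1|\le M_\eta\varepsilon .
\]
Here the remainder is uniform in $x$, and $M_\eta$ does not depend on $\varepsilon$ or $L$.
Inequality \eqref{eq:onestep} is conditional on $\Hs_{t-1}$, so at time $t$ we may use a pair that serves $v=X_{t-1}$.
Lemma~\ref{lem:accum}, with $c_t=\varepsilon(\rho+\eta+o(1))$, yields
\[
S_L\le L\varepsilon\,(\rho+\eta+o(1))+2M_\eta\varepsilon\sqrt L .
\]
In both regimes $L\to\infty$, so the last term is $o(L\varepsilon)$.
Let $\eta\downarrow0$.
\end{proof}

\subsection{Corollary \ref{cor:finite}}

\begin{proof}
Write $P$ for the matrix with columns $p(z\mid\cdot)$, and put $q^y=q(y\mid\cdot)$ and $H^y=H(y\mid\cdot)$.
Since $PH^y\in\mathcal C$, every bounded $H$ has $\sum_x\|q_x-p_xH\|_1\ge d$.
Thus $\phi(1/2)\ge d/(2|\X|)$.
Theorem~\ref{thm:plain}(a), Theorem~\ref{thm:best} and \eqref{eq:sandwich} give
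\[
S_L^\circ\ge\max\Big\{\tfrac12\big(1-e^{-Ld/|\X|}\big),\ \tfrac1{480}\min\{1,\sqrt L\,\delta\}\Big\}.
\]

For the upper bound we use the error bound of \citet{Hoffman52}.
It gives a constant $c_P$ such that, for all $k\ge0$ and $u\in\mathcal C$, some $h\ge0$ has $Ph=u$ and $\|h-k\|_1\le c_P\|Pk-u\|_1$.
Let $K$ attain $\delta$, and let $u^y\in\mathcal C$ be nearest to $q^y$.
Then $\|PK^y-u^y\|_1\le2\|PK^y-q^y\|_1$.
Choose $H^y\ge0$ with $PH^y=u^y$ and $\|H^y-K^y\|_1\le2c_P\|PK^y-q^y\|_1$.
Summing over $y$, the blind simulator $H$ has $\Delta\le d$ and $|w_H-1|\le4c_P|\X|\delta$.
Hence $S_L\le Ld+8c_P|\X|\sqrt L\,\delta$.
\end{proof}

\subsection{Proposition \ref{prop:bit}}

\begin{proof}
We first bound $\Gamma_L$.
Take a blind simulator and a uniform $x$.
Let $f(x,y)=\sigma(y)x-\frac12$, where $\sigma(y)$ is the sign reported in $y$.
Then $q_xf(x,\cdot)=\kappa^2$.
For the simulator, $\E[f(x,y)\mid z,y]\le j\kappa$, where $j$ is the flag of $z$ and has mean zero.
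So $\E[wf]\le\kappa\,\E[(w-1)j]\le\kappa\sqrt{\sup\chi}$.
As $f\in\{\frac12,-\frac32\}$, it follows that $\kappa^2\le2\sup\Delta+\kappa\sqrt{\sup\chi}$.
Multiplying by $L$ shows that the cost is at least $\frac12$.

Now take a plain task.
Each reading has the same posterior under $p$ and $q$, so the replanning agent follows a single plan whose continuations are all optimal under $q$.
Let $\E^p$ and $\E^q$ denote expectations for this plan under the two models.
Their likelihood ratio up to time $t$ is $M_t=\prod_{i\le t}(1+j_i\kappa)^{-1}$.
Let $\Hs_t$ be the observed history and $X_t=V_t^q(b_t)$.
Given $\Hs_{t-1}$, let $m$ be the law of $s_t$, let $\alpha_{\sigma,j}$ belong to the continuations, and write $p^{\sigma,j}(s)=p(\sigma,j\mid x(s))$.
Then
\begin{align*}
X_{t-1}-\E^p[X_t\mid\Hs_{t-1}]
&=\kappa\sum_\sigma\big[m(p^{\sigma,1}\alpha_{\sigma,1})-m(p^{\sigma,-1}\alpha_{\sigma,-1})\big]\\
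&\le\kappa\sum_\sigma m\big((p^{\sigma,1}-p^{\sigma,-1})\,\alpha_{\sigma,1}\big)
=\kappa^2\,\E^q[\zeta_t\,r\mid\Hs_{t-1}],
\end{align*}
where $\zeta_t=\sigma_tx_t\ind_{j_t=1}/(2q(z_t\mid x_t))$ and $r$ is the terminal reward.
The inequality uses the optimality of $\alpha_{\sigma,-1}$, and the last step uses $p^{\sigma,1}-p^{\sigma,-1}=\kappa\sigma x/2$.

Under $q$, given $s_t$ and all earlier states and readings, $\zeta_t$ has mean zero.
Its second moment is at most $8$, because $q(\sigma,1\mid x)\ge1/16$.
Also $\E^qM_{t-1}^2=(1-1/L)^{-(t-1)}\le e$.
The terms $M_{t-1}\zeta_t$ are orthogonal, so
\[
V^q-J\le\kappa^2\,\E^q\Big[r\sum_tM_{t-1}\zeta_t\Big]\le\kappa^2\sqrt{8eL}\le5/\sqrt L .\qedhere
\]
\end{proof}

\subsection{Corollary \ref{cor:gauss}}

\begin{proof}
If $\varepsilon\le0$, then $q$ is obtained from $p$ by adding noise, so $\delta=0$ and $S_L=0$.
Let $\varepsilon>0$ and $k=1+\varepsilon$.
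We use the identity
\[
1+\chi^2\big(\mathcal N(m,s^2)\,\|\,\mathcal N(0,1)\big)=\frac{\exp(m^2/(2-s^2))}{s\sqrt{2-s^2}},\qquad s^2<2 .
\]

\emph{(a)} The identity kernel with $w=q(z\mid x)/p(z\mid x)$ has $\Delta=0$ and $\chi=k/\sqrt{1+2\varepsilon}-1\le\varepsilon^2/2$.
Theorem~\ref{thm:local}(b) bounds the shortfall by $\varepsilon\sqrt{2L}$.
With $p$ and $q$ exchanged, $\chi=(1-\varepsilon^2)^{-1/2}-1\le\varepsilon^2$.
So $V^p-V^q\le2\varepsilon\sqrt L$, and the regret bound follows.

\emph{(b)} Take $y=z/k$ and the blind weight $w(z)=k^{-1/2}\exp\big(\frac{\varepsilon z^2}{2k}-\frac\varepsilon2\big)$.
For $x=\pm1$ we have $wp_x=\mathcal N(kx,k)$, whose image under $z\mapsto z/k$ is $q_x$.
Thus $\Delta=0$ and $\chi=(1-\varepsilon^2)^{-1/2}e^{\varepsilon^2/(1-\varepsilon)}-1=O(\varepsilon^2)$, which gives the upper bound.
Comparing the probabilities of guessing a uniform sign under the two models gives $\delta\ge\Prob(1<Z\le\sqrt k)\asymp\varepsilon$, where $Z$ is standard normal.
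The lower bound follows from Theorem~\ref{thm:best} and \eqref{eq:sandwich}.

\emph{(c)} By the computation in (a), $\delta\le\sup_x\|q_x-p_x\|\le\varepsilon$, so $S_L\le\varepsilon L$.
For the lower bound let $(g_{-1},g_0,g_1)=(-1,2,-1)$ and
\[
f(x,y)=\tfrac19\,g_x\,e^{x^2/2-kxy}\,\ind_{|y|\le1/k},\qquad x\in\{-1,0,1\}.
\]
Then $|f|\le e^{3/2}/9<\frac12$.
For all $z$ and all $|y|\le1/k$,
\begin{align*}
\textstyle\sum_xp(z\mid x)f(x,y)&=\tfrac29\,p(z\mid0)\,\big(1-\cosh(z-ky)\big)\le0,\\
\textstyle\sum_xq(y\mid x)f(x,y)&=\tfrac29\,q(y\mid0)\,\big(1-e^{-\varepsilon/2}\big)\ge\tfrac\varepsilon{12}\,q(y\mid0).
\end{align*}
Moreover, $q_0(|y|\le1/k)=\Prob(|Z|\le k^{-1/2})>\frac12$.
For every bounded kernel $H$ we conclude that
\[
\sup_x\ell_{1/2}(q_x-p_xH)\ge\tfrac13\sum_{x\in\{-1,0,1\}}(q_x-p_xH)f(x,\cdot)\ge\frac\varepsilon{72}.
\]
Hence $\phi(1/2)\ge\varepsilon/72$, and Theorem~\ref{thm:plain}(a) gives $S_L^\circ\ge\frac12(1-e^{-\varepsilon L/36})$.
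\end{proof}

\end{document}
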